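\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{A short proof of asymptotic normality and bootstrap validity\\ for online geometric median regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Hu, Lin and Wang proved that the averaged stochastic gradient estimator in function-on-scalar geometric median regression is asymptotically normal. We give a short, self-contained proof. The mean gradient is expanded at the true parameter only, and one scalar inequality both confines the iterates and gives their rate. Summation by parts then reduces the theorem to the central limit theorem for independent, identically distributed variables. A reflection identity carries the argument over to the online bootstrap. The proof also needs less: three moments of the covariates replace boundedness, and an inverse moment of the error at one point replaces a uniform bound. An example shows that no lower moment of the covariates suffices for all step-size exponents.
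\end{abstract}

\section{Introduction}

\subsection{Geometric median regression with a functional response}

The function-on-scalar regression model (FSRM) relates a response $Y$ in a real separable Hilbert space $\Hs$, such as $L^2[0,1]$, to covariates $X\in\R^d$ through
\begin{equation}\label{model}
Y=X^T\beta+U .
\end{equation}
Here $\beta\in\Hs^d$ is the slope function, and the error $U$ is independent of $X$. To allow heavy tails, \citet{Cheng2024} center $U$ at its geometric median and estimate $\beta$ by averaged stochastic gradient descent (ASGD). Their main result, Theorem~2 of their paper, is a central limit theorem (CLT) in $\Hs^d$. They derive it from moment bounds for the iterates (their Theorem~1) and use it to justify an online bootstrap (their Theorem~3).

Their proof follows \citet{Cardot2017}. It bounds the variation of the Hessian, unrolls the recursion into products of operators, runs a coupled induction on second and fourth moments, and checks the conditions of a CLT for Hilbert-valued martingales. The closest earlier result is that of \citet{Cardot2013} for the location model $X=1$. They use strong convexity on balls, almost sure convergence by the Robbins--Siegmund theorem, a localized rate, and again a martingale CLT. In finite dimensions, the general theorem of \citet{Polyak1992} also passes through almost sure convergence, matrix products and a martingale CLT. The recent treatment of missing data by \citet{Guillot2026} retains uniform inverse moments and a preliminary fourth-moment bound.

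\subsection{Our contributions}

Our proof of the CLT uses no Hessian away from $\beta$, no preliminary almost sure or fourth-moment convergence, no products of operators, and no martingale limit theorem. It is contained in Appendices~\ref{app:lemmas} and~\ref{app:clt}, and it has three parts.
\begin{enumerate}
\item The mean gradient is expanded at $\beta$, using the scale invariance of $y/\|y\|$. Its derivative is invertible because a positive operator of rank at least two has norm smaller than its trace. Monotonicity supplies what is needed elsewhere.
\item The single inequality \eqref{key} shows that the iterates stay in a large ball with high probability, and that until they leave it their mean squared error is of the order of the step size.
\item Summation by parts writes the averaged error as an i.i.d.\ mean plus four terms, each controlled by that mean squared error.
\end{enumerate}
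The bootstrap needs no new analysis of the loss, since its mean gradient is a symmetric difference of the original one; see \eqref{reflect}. For completeness we also prove the moment bounds directly, although the limit theorems no longer depend on them.

Several of the devices are classical. Stopping the recursion when it leaves a ball is taken from \citet{Polyak1992}. The comparison with the gradient at the true parameter appears there and in \citet{Fang2018}. The summation by parts follows \citet{Pelletier2000} and \citet{Cardot2013}, and Lemma~\ref{lem:chung} is a form of the lemma of \citet{Chung1954}. That convexity makes an expansion at one point sufficient is familiar from offline estimation \citep{Hjort1993}, and Lemma~\ref{lem:ray} is a one-point version of Proposition~2.1 of \citet{Godichon2019}. For the moment bounds we use a Lyapunov function of the type introduced by \citet{Gadat2017}; see also \citet{Zhang2025}. Our contribution is an arrangement in which these elementary devices suffice, together with the weaker hypotheses and the counterexamples that come with it.

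Section~\ref{sec:est} states the results on estimation and Section~\ref{sec:boot} the result on the bootstrap. Section~\ref{sec:ex} gives the counterexamples. The proofs are in the appendices.

\medskip
\noindent{\bf Notation.}
For $x\in\R^d$, $y\in\Hs$ and $h\in\Hs^d$, write $xy=(x_jy)_{j\le d}$ and $x^Th=\sum_jx_jh_j$. Then $\|xy\|=\|x\|\|y\|$, $\|x^Th\|\le\|x\|\|h\|$ and $\ip{xy}{h}=\ip{y}{x^Th}$. For a vector $y$, $y\otimes y$ is the operator $v\mapsto\ip{y}{v}y$. For a matrix $M$ and an operator $A$, $(M\otimes A)h=(\sum_jM_{ij}Ah_j)_{i\le d}$. The identity is $\Id$. The spatial sign is $s(y)=y/\|y\|$, with $s(0)=0$, and its derivative at $y\ne0$ is
\[
D(y)=\|y\|^{-1}\{\Id-s(y)\otimes s(y)\}.
\]
A map $\Psi$ is \emph{monotone} if $\ip{\Psi(h)-\Psi(h')}{h-h'}\ge0$ for all $h,h'$. The positive constants $c$ and $C$ may change from line to line.

\section{Online estimation in the FSRM}\label{sec:est}

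Let $(X_n,Y_n)$ be i.i.d.\ observations from \eqref{model}, with errors $U_n$. Let $\beta_1$ be bounded and independent of $(X_n,U_n)_{n\ge2}$. The iterates and the ASGD estimator are
\begin{equation}\label{sgd}
\beta_{n+1}=\beta_n+\gamma_nX_{n+1}\,s(Y_{n+1}-X_{n+1}^T\beta_n),
\qquad \bar\beta_n=\frac1n\sum_{k=1}^n\beta_k .
\end{equation}

\begin{assumption}\label{as1}
$\E\|X\|^3<\infty$, and $\Sigma=\E(XX^T)$ is positive definite.
\end{assumption}
\begin{assumption}\label{as2}
Zero minimizes $y\mapsto\E(\|U-y\|-\|U\|)$, and $U$ is not concentrated on a line through the origin.
\end{assumption}
\begin{assumption}\label{as3}
$\E\|U\|^{-2}<\infty$.
\end{assumption}
\begin{assumption}\label{as4}
$\gamma_n=\gamma n^{-\alpha}$, with $\gamma>0$ and $1/2<\alpha<1$.
\end{assumption}

These assumptions cover the setting of \citet{Cheng2024}. Those authors require that zero be the unique geometric median and that
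\begin{equation}\label{uniform}
\sup_{y\in\Hs}\E\|U-y\|^{-2}<\infty .
\end{equation}
Under \eqref{uniform}, a ball of radius $1/m$ has probability at most $C/m^2$. A unit segment is covered by $m$ such balls, so every line has probability zero. Thus Assumptions~\ref{as2} and~\ref{as3} hold. Unlike \eqref{uniform}, they also allow discrete errors.

The proofs of \citet{Cheng2024} further use that $X$ is bounded and that $\alpha<1$, although their displayed assumptions say neither; see the proofs of their Proposition~3 and Theorem~2. Section~\ref{sec:ex} shows that the CLT is false if these two conditions are simply omitted.

\subsection{$L^p$ rates and almost sure convergence}

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{as1}--\ref{as4} hold and that $\E e^{\delta\|X\|}<\infty$ for some $\delta>0$. For every $p\ge2$ there are $c,C>0$ such that, for all large $n$,
\[
c\,n^{-p\alpha/2}\le\E\|\beta_n-\beta\|^p\le C\,n^{-p\alpha/2}.
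\]
\end{theorem}

Bounded and Gaussian covariates are included. For $p=4$ the exponent is $2\alpha$, the value conjectured by \citet{Cheng2024}. Rates of this form were obtained by \citet{Godichon2016,Godichon2019} through an induction on $p$, under conditions on the Hessian away from the minimizer.

\begin{proposition}\label{pr1}
Under the conditions of Theorem \ref{th1}, $\beta_n\to\beta$ and $\bar\beta_n\to\beta$ almost surely.
\end{proposition}

\subsection{The Gaussian limit}

Put
\[
A_0=\E D(U),\qquad B_0=\E\{s(U)\otimes s(U)\},\qquad \Gamma=\Sigma\otimes A_0,\qquad e_k=X_ks(U_k).
\]
The following is the main theorem.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1}--\ref{as4}, $A_0$ and $\Gamma$ have bounded inverses, and
\begin{equation}\label{linear}
\sqrt n(\bar\beta_n-\beta)=\frac1{\sqrt n}\sum_{k=1}^n\Gamma^{-1}e_k+o_P(1).
\end{equation}
Consequently, in $\Hs^d$,
\[
\sqrt n(\bar\beta_n-\beta)\law N(0,\Sigma^{-1}\otimes A_0^{-1}B_0A_0^{-1}).
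\]
\end{theorem}

The only limit theorem used in its proof is the classical one \citep[Theorem~2.7]{Bosq2000}: if $e_1,e_2,\dots$ are i.i.d.\ and centered in a separable Hilbert space, with $\E\|e_1\|^2<\infty$, then $n^{-1/2}\sum_{k\le n}e_k\law N(0,\E(e_1\otimes e_1))$.

\section{Online bootstrap inference}\label{sec:boot}

Let $(\beta_1,\Upsilon_1)$ be bounded and independent of $(X_n,U_n)_{n\ge2}$. Let $W_1,W_2,\dots$ be i.i.d.\ uniform signs, independent of the data and the initial values. A bootstrap replicate of \citet{Cheng2024} is
\begin{equation}\label{boot}
\Upsilon_{n+1}=\Upsilon_n+\gamma_nX_{n+1}\,
s\big(W_{n+1}(Y_{n+1}-X_{n+1}^T\bar\beta_n)-X_{n+1}^T\Upsilon_n\big),
\qquad \bar\Upsilon_n=\frac1n\sum_{k=1}^n\Upsilon_k .
\end{equation}
Write $\Pb^*$ for probability conditional on the data.

\begin{theorem}\label{th3}
Under Assumptions \ref{as1}--\ref{as4},
\begin{equation}\label{linearboot}
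\sqrt n\,\bar\Upsilon_n=\frac1{\sqrt n}\sum_{k=1}^nW_k\Gamma^{-1}e_k+o_P(1).
\end{equation}
For every $u\in\Hs^d$ with $\tau^2(u)=\ip{u}{(\Sigma^{-1}\otimes A_0^{-1}B_0A_0^{-1})u}>0$,
\begin{equation}\label{kolm}
\sup_{t\in\R}\big|\Pb(\ip{u}{\bar\beta_n-\beta}\le t)-\Pb^*(\ip{u}{\bar\Upsilon_n}\le t)\big|\to0
\quad\text{in probability.}
\end{equation}
\end{theorem}

If $B_0$ is injective, then \eqref{kolm} holds for every $u$, the case $u=0$ being trivial. The condition $\tau^2(u)>0$ is absent from the original statement, but it cannot be dropped.

\section{Counterexamples}\label{sec:ex}

\begin{proposition}\label{pr2}
Each of the following can occur when $\Sigma$ is finite and positive definite, zero is the unique geometric median of $U$, \eqref{uniform} holds, and $\gamma_n=\gamma n^{-\alpha}$.
\begin{enumerate}
\item[(a)] $X$ is bounded, $\alpha=1$, and $\sqrt n(\bar\beta_n-\beta)$ is not tight.
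\item[(b)] $X$ is bounded, $1/2<\alpha<1$, and \eqref{kolm} fails for some $u$ with $\tau^2(u)=0$.
\item[(c)] For any prescribed $q\in[2,3)$: $\E\|X\|^q<\infty$, and $\sqrt n(\bar\beta_n-\beta)$ is not tight for some $\alpha\in(1/2,1)$.
\end{enumerate}
\end{proposition}

By (c), three is the smallest order of moment that gives Theorem~\ref{th2} for all $\alpha\in(1/2,1)$. The obstruction is a bias that averaging does not remove. \citet{Wei2026} study a related bias in quantile regression with constant steps.

\section{Conclusion}

Asymptotic normality of the online geometric median estimator follows from monotonicity, an expansion at the true parameter, and one inequality for the stopped second moment. The bootstrap recursion inherits all three, so the same proof applies to it. We have not considered the separate question of spline interpolation from discretely observed curves.

\appendix

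\section{Some useful lemmas}\label{app:lemmas}

Assumptions \ref{as1}--\ref{as4} are in force except in Appendix~\ref{app:ex}. Put $Z_n=\beta_n-\beta$, $\bar Z_n=\bar\beta_n-\beta$, $\sigma^2=\E\|X\|^2$ and, for $h\in\Hs^d$,
\[
g_n(h)=X_ns(U_n-X_n^Th),\qquad \Phi(h)=-\E g_n(h),\qquad r(h)=\Phi(h)-\Gamma h .
\]
Then $g_n(0)=e_n$ and $\|g_n(h)\|\le\|X_n\|$. With $\E_n$ denoting expectation given everything up to time $n$,
\begin{equation}\label{rec}
Z_{n+1}=Z_n+\gamma_ng_{n+1}(Z_n),\qquad \E_ng_{n+1}(Z_n)=-\Phi(Z_n).
\end{equation}

\begin{lemma}\label{lem:loss}
The map $\Phi$ is monotone and $\Phi(0)=0$. There are constants $0<\lambda\le L$ such that, for all $h$,
\[
\|r(h)\|\le L\|h\|^2,\qquad \E\|g_n(h)-e_n\|^2\le L\|h\|,\qquad \ip{\Gamma h}{h}\ge\lambda\|h\|^2 .
\]
The operators $A_0$ and $\Gamma$ have bounded inverses.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\ip{s(y)-s(y')}{y-y'}\ge0$. Taking $y=U-X^Th'$ and $y'=U-X^Th$ shows that $\Phi$ is monotone. Since $U\ne0$ almost surely, dominated convergence shows that $t\mapsto\E(\|U-tv\|-\|U\|)$ has derivative $-\ip{\E s(U)}{v}$ at its minimizer $t=0$. Hence $\E s(U)=0$, and $\Phi(0)=0$ by independence.

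For $y\ne0$ and all $v$,
\begin{equation}\label{sign}
\|s(y-v)-s(y)\|\le C\frac{\|v\|}{\|y\|},\qquad
\|s(y-v)-s(y)+D(y)v\|\le C\frac{\|v\|^2}{\|y\|^2}.
\end{equation}
Indeed, by scaling we may take $\|y\|=1$. For $\|v\|\le1/2$ this is Taylor's formula, since the first two derivatives of $s$ are bounded on $\{\|\cdot\|\ge1/2\}$. For $\|v\|>1/2$ it holds because the left sides are at most $2$ and $2+\|v\|$. Take $y=U$ and $v=X^Th$, and use $\|s(y-v)-s(y)\|^2\le2\|s(y-v)-s(y)\|$, to get
\[
\|r(h)\|\le C\,\E\|X\|^3\,\E\|U\|^{-2}\,\|h\|^2,\qquad
\E\|g_n(h)-e_n\|^2\le C\,\E\|X\|^3\,\E\|U\|^{-1}\,\|h\| .
\]

Finally, $A_0=(\tr K)\Id-K$, where $K=\E(\|U\|^{-3}\,U\otimes U)$ is positive with finite trace $\E\|U\|^{-1}$. If $P$ projects onto the kernel of $K$, then $\E(\|U\|^{-3}\|PU\|^2)=\tr(PK)=0$, so $U$ is almost surely orthogonal to that kernel. By Assumption~\ref{as2}, $K$ therefore has rank at least two, and $a=\tr K-\|K\|>0$. Thus $A_0\ge a\Id$ and
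\[
\ip{\Gamma h}{h}=\E\ip{A_0X^Th}{X^Th}\ge a\,\lambda_{\min}(\Sigma)\|h\|^2 .
\]
Both operators are bounded and self-adjoint, so they have bounded inverses.
\end{proof}

For the estimator, the next lemma is used with $\Psi=\Phi$ and $b=0$. The parameter $b$ serves the bootstrap.

\begin{lemma}\label{lem:ray}
If $\Psi$ is monotone and $\|\Psi(h)-\Gamma h\|\le L(\|h\|^2+b^2)$ for all $h$, then, with $c_0=\lambda^2/(4L)$,
\[
\ip{\Psi(h)}{h}\ge\frac{c_0\|h\|^2}{1+\|h\|}-Lb^2\|h\| .
\]
\end{lemma}

\begin{proof}
For $0<t<1$, monotonicity gives $\ip{\Psi(h)}{h}\ge\ip{\Psi(th)}{h}\ge t(\lambda-Lt\|h\|)\|h\|^2-Lb^2\|h\|$. Take $t=\lambda/\{2L(1+\|h\|)\}$.
\end{proof}

\begin{lemma}\label{lem:chung}
Let $c,C,\nu>0$. If $0\le a_n<\infty$ and $a_{n+1}\le(1-c\gamma_n)a_n+C\gamma_n^{1+\nu}$ for all large $n$, then $a_n=O(\gamma_n^\nu)$.
\end{lemma}

\begin{proof}
Since $1/n=o(\gamma_n)$, there is $n_0$ from which on the hypothesis holds, $c\gamma_n\le1$, and $(1-c\gamma_n/2)\gamma_n^\nu\le\gamma_{n+1}^\nu$. Choose $M\ge2C/c$ with $a_{n_0}\le M\gamma_{n_0}^\nu$. If $n\ge n_0$ and $a_n\le M\gamma_n^\nu$, then $a_{n+1}\le M(1-c\gamma_n/2)\gamma_n^\nu\le M\gamma_{n+1}^\nu$.
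\end{proof}

\section{Main proofs}

\subsection{Proofs of Theorem \ref{th1} and Proposition \ref{pr1}}

Nothing in this subsection is used later.

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $\kappa>0$ with $2\kappa\gamma<\delta$. Put $\varphi(x)=x^pe^{\kappa x}$ and $f(h)=\varphi(\|h\|)$, a $C^2$ function. By Lemma~\ref{lem:ray},
\[
\ip{\nabla f(h)}{\Phi(h)}\ge c_0\,\frac{p+\kappa\|h\|}{1+\|h\|}\,f(h)\ge c_1f(h),\qquad c_1=c_0\min(p,\kappa).
\]
With $x=\|h\|$, the Hessian of $f$ has eigenvalues $\varphi''(x)$ and $\varphi'(x)/x$. For $0<\eta\le1$, distinguishing $x^2\ge\eta$ from $x^2<\eta$ gives
\[
\|\nabla^2f(h)\|\le C\{x^{p-2}+\varphi(x)\}\le C\{\eta^{-1}\varphi(x)+\eta^{p/2-1}\},
\]
with $C$ independent of $\eta$. Also $\varphi(x+y)\le2^pe^{2\kappa y}\{\varphi(x)+y^p\}$ for $x,y\ge0$, as one sees by distinguishing $y\le x$ from $y>x$. Apply Taylor's formula to the step \eqref{rec}, whose length is at most $y=\gamma_n\|X_{n+1}\|$. By the exponential moment of $X$, the numbers $F_n=\E f(Z_n)$ are finite, by induction, and satisfy
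\[
F_{n+1}\le(1-c_1\gamma_n)F_n+C_1\gamma_n^2\{\eta^{-1}(F_n+\gamma_n^p)+\eta^{p/2-1}\}.
\]
For large $n$ take $\eta=2C_1\gamma_n/c_1$. Then $F_{n+1}\le(1-c_1\gamma_n/2)F_n+C\gamma_n^{1+p/2}$, and Lemma~\ref{lem:chung} gives $\E\|Z_n\|^p\le F_n=O(\gamma_n^{p/2})$.

For the lower bound put $m_n=\E\|Z_n\|^2$. By \eqref{sign}, $\|\Phi(h)\|\le C\|h\|$. By Lemma~\ref{lem:loss} and $m_n\to0$, we have $\E\|g_{n+1}(Z_n)\|^2\to\sigma^2$. Squaring \eqref{rec} therefore gives $m_{n+1}\ge(1-C\gamma_n)m_n+\sigma^2\gamma_n^2/2>0$ for large $n$. For small $c\le\sigma^2/(2C)$, induction yields $m_n\ge c\gamma_n$ for large $n$. Jensen's inequality extends this to $p\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
Since $2\alpha>1$, we have $\E\sum_n\|Z_n\|^4<\infty$. Hence $Z_n\to0$ almost surely, and so do its averages.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}\label{app:clt}

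\begin{proof}
\emph{Step 1: confinement and rate.}
Fix $R>0$ with $\|Z_1\|\le R$. Let $\chi_n$ be the indicator of $\{\max_{k\le n}\|Z_k\|\le R\}$, and put
\[
\Omega_R=\{\sup\nolimits_k\|Z_k\|\le R\},\qquad a_n=\E(\chi_n\|Z_n\|^2).
\]
Squaring \eqref{rec} gives
\begin{equation}\label{square}
\E_n\|Z_{n+1}\|^2\le\|Z_n\|^2-2\gamma_n\ip{\Phi(Z_n)}{Z_n}+\sigma^2\gamma_n^2 .
\end{equation}
Multiply by $\chi_n$ and apply Lemma~\ref{lem:ray}. Since $\|Z_{n+1}\|>R$ whenever $\chi_n-\chi_{n+1}=1$, we obtain, with $c_R=2c_0/(1+R)$,
\begin{equation}\label{key}
a_{n+1}+R^2\,\E(\chi_n-\chi_{n+1})\le(1-c_R\gamma_n)a_n+\sigma^2\gamma_n^2 .
\end{equation}
Summing \eqref{key} over $n$ gives the first bound below, and applying Lemma~\ref{lem:chung} to it gives the second:
\begin{equation}\label{two}
\Pb(\Omega_R^c)\le\frac{\E\|Z_1\|^2+\sigma^2\sum_n\gamma_n^2}{R^2},\qquad a_n=O(\gamma_n).
\end{equation}
Here and below, the implied constants may depend on $R$.

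\emph{Step 2: summation by parts.}
Put $\xi_{k+1}=g_{k+1}(Z_k)-e_{k+1}+\Phi(Z_k)$. This is $g_{k+1}(Z_k)-e_{k+1}$ minus its conditional mean, so $\E_k\xi_{k+1}=0$ and, by Lemma~\ref{lem:loss}, $\E_k\|\xi_{k+1}\|^2\le L\|Z_k\|$. The recursion reads
\begin{equation}\label{split}
\frac{Z_{k+1}-Z_k}{\gamma_k}=e_{k+1}+\xi_{k+1}-\Gamma Z_k-r(Z_k).
\end{equation}
Summing, with the convention $1/\gamma_0=0$, we get
\begin{equation}\label{abel}
n\Gamma\bar Z_n-\sum_{k=1}^ne_{k+1}
=\sum_{k=1}^n\xi_{k+1}-\sum_{k=1}^nr(Z_k)
+\sum_{k=1}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)Z_k-\frac{Z_{n+1}}{\gamma_n}.
\end{equation}
On $\Omega_R$ the right side is unchanged if each $k$th summand is multiplied by $\chi_k$ and the last term by $\chi_{n+1}$. The variables $\chi_k\xi_{k+1}$ are orthogonal in $L^2$. So the modified right side has expected norm at most
\[
\Big(L\sum_{k=1}^n\sqrt{a_k}\Big)^{1/2}+L\sum_{k=1}^na_k+C\sum_{k=1}^nk^{\alpha-1}\sqrt{a_k}+\frac{\sqrt{a_{n+1}}}{\gamma_n}
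=O\big(n^{1/2-\alpha/4}+n^{1-\alpha}+n^{\alpha/2}\big).
\]
This is $o(\sqrt n)$ because $1/2<\alpha<1$. By Markov's inequality, the probability that \eqref{abel} exceeds $\varepsilon\sqrt n$ in norm has upper limit at most $\Pb(\Omega_R^c)$. Letting $R\to\infty$ shows that \eqref{abel} is $o_P(\sqrt n)$. Since $e_{n+1}-e_1=O_P(1)$, this proves \eqref{linear}.

The $e_k$ are i.i.d.\ and centered, with $\E\|e_k\|^2=\sigma^2$ and covariance $\Sigma\otimes B_0$. The classical CLT gives the Gaussian limit, with covariance $\Gamma^{-1}(\Sigma\otimes B_0)\Gamma^{-1}=\Sigma^{-1}\otimes A_0^{-1}B_0A_0^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\begin{proof}
Since $s$ is odd, \eqref{boot} says that $\Upsilon_{n+1}=\Upsilon_n+\gamma_ng^*_{n+1}$, where
\begin{equation}\label{reflect}
\begin{gathered}
g^*_{n+1}=W_{n+1}\,g_{n+1}(\bar Z_n+W_{n+1}\Upsilon_n),\qquad \E_ng^*_{n+1}=-\Psi_n(\Upsilon_n),\\
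\Psi_n(h)=\tfrac12\{\Phi(\bar Z_n+h)-\Phi(\bar Z_n-h)\}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:loss} and the parallelogram law, $\Psi_n$ is monotone, $\Psi_n(0)=0$, and
\[
\|\Psi_n(h)-\Gamma h\|\le L(\|h\|^2+\|\bar Z_n\|^2).
\]

Let $R$ bound both initial values, and define $\chi_n^*$ and $\Omega_R^*$ from $\Upsilon$ as $\chi_n$ and $\Omega_R$ were defined from $Z$. Inequality \eqref{square} holds for $\Upsilon_n$ with $\Psi_n$ in place of $\Phi$. As $\ip{\Psi_n(h)}{h}\ge0$, so does \eqref{key} with $c_R$ replaced by $0$. Hence $\Pb(\Omega_R^*)\to1$ as $R\to\infty$.

Next put $J_n=\chi_n\chi_n^*$ and $a_n^*=\E(J_n\|\Upsilon_n\|^2)$. By convexity, $\E(J_n\|\bar Z_n\|^2)\le n^{-1}\sum_{k\le n}a_k=O(\gamma_n)$. Lemma~\ref{lem:ray} with $b=\|\bar Z_n\|$ gives
\[
a^*_{n+1}\le(1-c_R\gamma_n)a_n^*+2LR\gamma_n\E(J_n\|\bar Z_n\|^2)+\sigma^2\gamma_n^2
=(1-c_R\gamma_n)a_n^*+O(\gamma_n^2).
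\]
Thus $a_n^*=O(\gamma_n)$ by Lemma~\ref{lem:chung}.

Identities \eqref{split} and \eqref{abel} hold with $Z_k$, $e_{k+1}$, $\xi_{k+1}$ and $r(Z_k)$ replaced by
\[
\Upsilon_k,\qquad W_{k+1}e_{k+1},\qquad
\xi^*_{k+1}=g^*_{k+1}-W_{k+1}e_{k+1}+\Psi_k(\Upsilon_k),\qquad
r_k^*=\Psi_k(\Upsilon_k)-\Gamma\Upsilon_k .
\]
Here $\E_k\xi^*_{k+1}=0$ and $\E_k\|\xi^*_{k+1}\|^2\le L(\|\bar Z_k\|+\|\Upsilon_k\|)$. Therefore $\E(J_k\|\xi^*_{k+1}\|^2)=O(\sqrt{\gamma_k})$ and $\E(J_k\|r_k^*\|)=O(\gamma_k)$. Together with $a_k^*=O(\gamma_k)$, these are the bounds used in Step~2. That step, applied on $\Omega_R\cap\Omega_R^*$ with $J_k$ in place of $\chi_k$, proves \eqref{linearboot}.

The variables $y_k=\ip{u}{\Gamma^{-1}e_k}$ are i.i.d.\ and centered, with variance $\tau^2=\tau^2(u)$. Almost surely $n^{-1}\sum_{k\le n}y_k^2\to\tau^2$, and hence $n^{-1}\max_{k\le n}y_k^2\to0$. On this event the conditional characteristic function of $S_n=n^{-1/2}\sum_{k\le n}W_ky_k$ satisfies
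\[
\prod_{k=1}^n\cos(ty_k/\sqrt n)\to e^{-\tau^2t^2/2}\qquad(t\in\R).
\]
Let $F$ be the distribution function of $N(0,\tau^2)$. It is continuous, so $\sup_t|\Pb^*(S_n\le t)-F(t)|\to0$ almost surely. With $\Delta_n=\sqrt n\ip{u}{\bar\Upsilon_n}-S_n$ and any $\varepsilon>0$,
\[
\sup_t|\Pb^*(S_n+\Delta_n\le t)-F(t)|\le\sup_t|\Pb^*(S_n\le t)-F(t)|+\Pb^*(|\Delta_n|>\varepsilon)+\varepsilon/\tau .
\]
The expectation of $\Pb^*(|\Delta_n|>\varepsilon)$ tends to zero by \eqref{linearboot}, so the left side tends to zero in probability. By Theorem~\ref{th2}, the distribution function of $\sqrt n\ip{u}{\bar Z_n}$ also converges uniformly to $F$. This proves \eqref{kolm}.
\end{proof}

\subsection{Proof of Proposition \ref{pr2}}\label{app:ex}

In both constructions $d=1$, and the law of $U$ is dominated by a finite sum of uniform laws on three-dimensional spheres. Balls of radius $\varepsilon$ then have probability at most $C\varepsilon^3$, which gives \eqref{uniform}. In both, $\E s(U)=0$ and $U$ is not concentrated on a line, so zero is the unique geometric median by strict convexity.

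\begin{proof}[Proof of (a) and (b)]
Let $X=1$, let $u$ be a unit vector in $\Hs=\R^5$, and let $U$ be uniform on the unit sphere of $u^\perp$. Then $\tau^2(u)=0$. Start from $Z_1=\gamma u$ and $\Upsilon_1=0$. The first bound in \eqref{two} also holds for $\alpha=1$, and it gives $\Pb(\Omega_{1/2})\ge3/4$ for small $\gamma<1/4$. On $\Omega_{1/2}$, by induction,
\[
\ip{u}{Z_{n+1}}=\Big(1-\frac{\gamma_n}{\|U_{n+1}-Z_n\|}\Big)\ip{u}{Z_n}\ge(1-2\gamma_n)\ip{u}{Z_n}>0 .
\]
If $\alpha=1$, then $\sqrt n\ip{u}{\bar Z_n}\ge cn^{1/2-2\gamma}\to\infty$ on this event, which proves (a). If $\alpha<1$, we still have $\Pb(\ip{u}{\bar Z_n}\le0)\le1/4$. Reversing all the signs $W_k$ reverses $\bar\Upsilon_n$, so $\Pb^*(\ip{u}{\bar\Upsilon_n}\le0)\ge1/2$. This proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
Choose $p\in(q-1,2)$ and $\alpha\in(1/2,1/p)$. Let $X$ have density $(p+1)x^{-p-2}$ on $[1,\infty)$, so that $\E X^q<\infty$. In $\Hs=\R^4$ let $U=\Theta/V$, where $\Theta$ is uniform on the unit sphere. Given $\Theta$, let $V=2$ if $\Theta_1\le0$, and let $V$ be uniform on $\{1,3\}$ otherwise. Since $\E(V\mid\Theta)=2$, we have $\Gamma=\lambda\Id$ with $\lambda=3\sigma^2/2$. Take $Z_1=0$ and $\gamma<1/\lambda$.

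\emph{The remainder.}
Put $\rho(v)=-\E s(U-v)-A_0v$. It is continuous, and $\|\rho(v)\|\le C\min(\|v\|,\|v\|^2)$ by \eqref{sign}. Since $r(h)=\E\{X\rho(Xh)\}$, a change of variables gives, as $t\downarrow0$,
\begin{equation}\label{scale}
t^{-p}r(th)=(p+1)\int_t^\infty\frac{\rho(xh)}{x^{p+1}}\,dx\;\longrightarrow\;
r_0(h)=(p+1)\int_0^\infty\frac{\rho(xh)}{x^{p+1}}\,dx ,
\end{equation}
uniformly on bounded sets. Both $\|r(h)\|$ and $\|r_0(h)\|$ are at most $C\|h\|^p$. Similarly,
\[
\E\|g_n(h)-e_n\|^2\le C\,\E\{X^2\min(1,X\|h\|)\}\le C\|h\|^{p-1}.
\]
As in Lemma~\ref{lem:ray}, $\ip{\Phi(h)}{h}\ge t\{\lambda-C(t\|h\|)^{p-1}\}\|h\|^2$ for $0<t<1$. Taking $t$ to be a small multiple of $1/(1+\|h\|)$ shows that \eqref{key} and \eqref{two} remain valid, with another $c_R$. In Step~2 of Appendix~\ref{app:clt} we now have $\E(\chi_k\|\xi_{k+1}\|^2)=O(\gamma_k^{(p-1)/2})$, so
\begin{equation}\label{bias}
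n\lambda\bar Z_n=-\sum_{k=1}^nr(Z_k)+O_P(\sqrt n).
\end{equation}

\emph{The last iterate.}
By \eqref{split}, on $\Omega_R$ the sequence $Z_n$ is the sum of the three solutions of $z_{n+1}=(1-\lambda\gamma_n)z_n+\gamma_nw_n$, $z_1=0$, with inputs $w_n=e_{n+1}$, $\chi_n\xi_{n+1}$ and $-\chi_nr(Z_n)$. By Lemma~\ref{lem:chung}, the second has $\E\|z_n\|^2=O(\gamma_n^{(p+1)/2})$ and the third has $\E\|z_n\|=O(\gamma_n^{p/2})$. Both are therefore $o_P(\sqrt{\gamma_n})$.

The first is a weighted sum of the $e_k$, with weights uniformly $O(\gamma_n)$. The sum $v_n$ of the squared weights satisfies $v_{n+1}=(1-\lambda\gamma_n)^2v_n+\gamma_n^2$. Lemma~\ref{lem:chung}, applied to $|v_n-\gamma_n/(2\lambda)|$ with $\nu=1/\alpha$, gives $v_n\sim\gamma_n/(2\lambda)$. The covariance of $e_k$ is $\sigma^2\Id/4$, so Lindeberg's theorem yields $Z_n/\sqrt{\gamma_n}\law G\sim N(0,\Id/12)$. By \eqref{scale}, the first coordinate $T_n$ of $\gamma_n^{-p/2}r(Z_n)$ converges in law to the first coordinate $T$ of $r_0(G)$.

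\emph{The limit has positive mean.}
By rotation invariance, $\E s(\theta-yG)=\{1-\psi(y)\}\theta$ for unit vectors $\theta$ and $y>0$. Here $0<\psi(y)\le C\min(1,y^2)$, the upper bound coming from \eqref{sign} and $\E G=0$. Hence $\E\rho(xG)=\E\{\psi(xV)\Theta\}$, and
\[
\E T=(p+1)\,\E(V^p\Theta_1)\int_0^\infty\frac{\psi(y)}{y^{p+1}}\,dy>0,
\]
because $\E(V^p\Theta_1)=\{(1+3^p)/2-2^p\}\,\E\max(\Theta_1,0)>0$.

\emph{Failure of tightness.}
By \eqref{two}, the variables $\mathbf 1_{\Omega_R}T_n$ are bounded in $L^{2/p}$, hence uniformly integrable. Passing to subsequences along which $(\mathbf 1_{\Omega_R},T_n)$ converges in law, and using the Cauchy--Schwarz inequality, gives
\[
\liminf_n\E(\mathbf 1_{\Omega_R}T_n)\ge\E T-\{\E T^2\,\Pb(\Omega_R^c)\}^{1/2}>0
\]
for large $R$. The weighted averages
\[
Q_n=\mathbf 1_{\Omega_R}\sum_{k\le n}\gamma_k^{p/2}T_k\Big/\sum_{k\le n}\gamma_k^{p/2}
\]
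are then uniformly integrable with $\liminf_n\E Q_n>0$, so they do not tend to zero in probability. If $\sqrt n\bar Z_n$ were tight, \eqref{bias} would give $Q_n=O_P(n^{(p\alpha-1)/2})=o_P(1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bosq(2000)]{Bosq2000}
Bosq, D. (2000). \textit{Linear Processes in Function Spaces}. Lecture Notes in Statistics 149. Springer, New York.

\bibitem[Cardot et al.(2013)]{Cardot2013}
Cardot, H., C\'enac, P. and Zitt, P.-A. (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \textit{Bernoulli}, {\bf 19}, 18--43.

\bibitem[Cardot et al.(2017)]{Cardot2017}
Cardot, H., C\'enac, P. and Godichon-Baggioni, A. (2017). Online estimation of the geometric median in Hilbert spaces: Nonasymptotic confidence balls. \textit{The Annals of Statistics}, {\bf 45}, 591--614.

\bibitem[Cheng et al.(2024)]{Cheng2024}
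Cheng, G., Hu, W., Lin, R. and Wang, C. (2024). Online robust estimation and bootstrap inference for function-on-scalar regression. arXiv:2405.14628.

\bibitem[Chung(1954)]{Chung1954}
Chung, K. L. (1954). On a stochastic approximation method. \textit{The Annals of Mathematical Statistics}, {\bf 25}, 463--483.

\bibitem[Fang et al.(2018)]{Fang2018}
Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \textit{Journal of Machine Learning Research}, {\bf 19}, 3053--3073.

\bibitem[Gadat and Panloup(2017)]{Gadat2017}
Gadat, S. and Panloup, F. (2017). Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong convexity. arXiv:1709.03342.

\bibitem[Godichon-Baggioni(2016)]{Godichon2016}
Godichon-Baggioni, A. (2016). Estimating the geometric median in Hilbert spaces with stochastic gradient algorithms: $L^p$ and almost sure rates of convergence. \textit{Journal of Multivariate Analysis}, {\bf 146}, 209--222.

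\bibitem[Godichon-Baggioni(2019)]{Godichon2019}
Godichon-Baggioni, A. (2019). $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. \textit{ESAIM: Probability and Statistics}, {\bf 23}, 841--873. Numbering as in arXiv:1609.05479.

\bibitem[Guillot et al.(2026)]{Guillot2026}
Guillot, P., Godichon-Baggioni, A., Robin, S. and Sansonnet, L. (2026). Geometric median and missing data. arXiv:2612.26202.

\bibitem[Hjort and Pollard(1993)]{Hjort1993}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Pelletier(2000)]{Pelletier2000}
Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. \textit{SIAM Journal on Control and Optimization}, {\bf 39}, 49--72.

\bibitem[Polyak and Juditsky(1992)]{Polyak1992}
Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \textit{SIAM Journal on Control and Optimization}, {\bf 30}, 838--855.

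\bibitem[Wei et al.(2026)]{Wei2026}
Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.

\bibitem[Zhang et al.(2025)]{Zhang2025}
Zhang, Y., Huo, D., Chen, Y. and Xie, Q. (2025). A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. arXiv:2504.08178.

\end{thebibliography}

\end{document}
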